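# Short proofs for subsets maximizing minimum structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing K nodes of a weighted graph so that their minimum spanning tree is as heavy as possible. The main theorem of Halldórsson, Iwano, Katoh and Tokuyama says that, on metric graphs, the greedy furthest-point algorithm has approximation ratio 4, and that this constant is tight.

We give: (1) a self-contained proof of the upper bound $4-2/K$, and of the bound 3 for Steiner trees and tours, from one observation about closed walks; (2) for every $K\ge4$, a metric graph on $3K-4$ nodes on which the algorithm, from a specified starting node, has ratio at least $4-8/K$; and (3) a short proof of their theorem for points in the plane, with the ratio lowered from 2.2517 to 2.215. The last proof uses the Chung–Graham bound on the Steiner ratio, and its algorithm is polynomial but impractical.

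## 1 Introduction

Let $G=(V,E)$ be a complete graph with non-negative edge weights $d(u,v)$. We call $G$ *metric* if $d$ obeys the triangle inequality. The weight of a subgraph or walk $T$ is written $l(T)$. For $X\subseteq V$, let $mst(X)$, $st(X)$ and $tsp(X)$ be the least weights of a tree with node set $X$, a tree containing $X$, and a closed walk visiting $X$, respectively. A *K-set* is a set of $K$ nodes, where $2\le K\le|V|$.

**MST-remote K-set problem:** Maximize $mst(X)$ over all K-sets $X$.

**Steiner-remote and TSP-remote K-set problems:** Do the same for $st(X)$ and for $tsp(X)$.

These problems were introduced by Halldórsson, Iwano, Katoh and Tokuyama [6] (journal version [7]), who analyzed the greedy furthest-point algorithm known from clustering [4, 5]. For metric graphs, they showed that its ratio for the MST-remote problem is at most 4 (Theorem 3.1 of [6]) and can be $4-o(1)$ (Theorem 3.4), and that its ratio for the other two problems is at most 3. For points in the plane, they obtained the asymptotic ratio 2.2517 by a modified algorithm (Theorem 4.2). The proofs of the last two theorems are left out of [6] as complicated or long. We prove all three theorems in full.

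The known proof of the upper bound is already short. It builds a Steiner tree of the optimal set and quotes the metric Steiner ratio. We instead sort the optimal set along a walk through the greedy set, which needs no quoted result and serves all three problems. Walking around a tree and taking shortcuts is classical (see [11]), and it also underlies the Steiner ratio and the tour bound in [6]. This part should therefore be seen as a streamlining of the known argument.

The simplification is greater for tightness. The example in [7], which we describe from memory, joins many long paths, attaches a cluster to each, and perturbs the lengths to steer the algorithm. It gives $4-O(1/\sqrt K)$ from every starting node. We keep the ideas of clusters that the algorithm overlooks and of breaking ties by a perturbation, but replace the paths by a single star. The whole run can then be read off at once, and the ratio is at least $4-8/K$. This matches the upper bound in the order of the second term as well. The starting node is arbitrary in [6], so one bad start proves the theorem. Taking copies, as in [7], makes every start bad.

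In the plane, the analysis in [6] uses an estimate for Steiner trees inside a circle, together with the Steiner ratio $\sqrt3/2$ announced by Du and Hwang [3]. Gaps were later found in the proof of that ratio [9], and new proofs have appeared in recent preprints [1, 12]. We need neither ingredient. Our proof combines grid shifting [8], boundary-rooted spanning trees [10], and the weaker ratio 0.824 of Chung and Graham [2].

## 2 Metric case

Throughout this section $G$ is metric, except in Corollary 2.3.

**K-central-circle covering:** A K-set $P$ is the set of *centers* of such a covering, with radius $r$, if any two centers are at least $r$ apart and every node is within $r$ of a center.

**Greedy furthest-point algorithm:** Begin with any one node. Repeatedly add a node whose distance to the chosen set is largest, until $K$ nodes are chosen.

This largest distance never increases during the run. Hence the output is a set of centers, with $r$ equal to the distance at which the last node was added.

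**Lemma 2.1** *Let $P$ be a set of centers with radius $r$, and let $W$ be a closed walk visiting $P$. Then $l(W)\ge Kr$, and every K-set $Q$ is the node set of a cycle of weight at most $l(W)+2Kr$. (For $K=2$, a cycle is a doubled edge.)*

**Proof** The first visits to the centers cut $W$ into $K$ pieces, each of weight at least $r$. This gives the first claim.

Assign to each node of $Q$ a center within distance $r$. List $Q$ as $q_1,\dots,q_K$ so that the assigned centers $c_1,\dots,c_K$, which may repeat, are in the order of their first visits. With indices modulo $K$,
$$\sum_j d(q_j,q_{j+1})\le\sum_j\bigl(r+d(c_j,c_{j+1})+r\bigr)\le l(W)+2Kr. \qquad\square$$

**Theorem 2.2** *If $P$ is the set of centers of a K-central-circle covering, then every K-set $Q$ satisfies*
$$mst(Q)\le(4-2/K)\,mst(P),\qquad st(Q)\le3\,st(P),\qquad tsp(Q)\le3\,tsp(P).$$

**Proof** Let $W$ go around a minimum spanning tree of $P$, using each edge twice. Delete the heaviest edge from the cycle of Lemma 2.1. Since $(K-1)r\le mst(P)$,
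$$mst(Q)\le\frac{K-1}{K}\bigl(2\,mst(P)+2Kr\bigr)\le(4-2/K)\,mst(P).$$

If $W$ goes around a minimum Steiner tree of $P$, the lemma gives $Kr\le2\,st(P)$. Attaching each node of $Q$ to its center gives $st(Q)\le st(P)+Kr\le3\,st(P)$.

If $W$ is an optimal tour of $P$, the lemma gives $tsp(Q)\le l(W)+2Kr\le3\,tsp(P)$. □

**Corollary 2.3** *The Steiner-remote and TSP-remote K-set problems have polynomial time 3-approximations on arbitrary connected graphs with non-negative weights.*

**Proof** Passing to shortest-path distances makes the graph metric and changes neither $st$ nor $tsp$. □

We turn to tightness. The idea is that many nodes, about 4 apart from one another, can all be hidden just within distance 2 of the starting node.

**Theorem 2.4** *For every $K\ge4$, there are a metric graph on $3K-4$ nodes and a starting node for which the greedy algorithm has ratio at least $4-8/K$ for the MST-remote K-set problem, however ties are broken.*

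**Proof** Put $m=K-2$ and $a=1-1/K$. Take a star with center $c$, leaves $s,p_1,\dots,p_m$, and edges of weight 1. For each $i$, add a pair of *hidden* nodes. Join each of the two to $p_i$ with weight $a$ and to $s$ with weight $2a$. Let $H_m$ be the graph of shortest-path distances. As $3a\ge2$, the new edges shorten no distance within the star.

Start at $s$. An unchosen $p_i$ is at distance 2 from all the other leaves, whereas $c$ and the hidden nodes are at distance less than 2 from $s$. So the algorithm takes all the $p_i$. Now $c$ is at distance 1 from the chosen set and the hidden nodes are within $a<1$, so it takes $c$. Its output $P$ is the star, and $mst(P)=K-1$.

Let $Q$ consist of $K$ hidden nodes, at least one from each pair. This is possible because $m\le K\le2m$. Any two hidden nodes are at least $2a$ apart. Those in different pairs are at least $4a$ apart, since a path between them passes through $s$ or $c$, both of which are at least $2a$ from every hidden node. A spanning tree of $Q$ has $m+1$ edges, of which at least $m-1$ join different pairs. Thus
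$$mst(Q)\ge4a(m-1)+2\cdot2a=4am=(4-8/K)\,mst(P).\qquad\square$$

Theorems 2.2 and 2.4 together prove the main theorem of [6]. The following supplement shows that a clever choice of the starting node does not help.

**Corollary 2.5** *For $K=m^2+4m$ with $m\ge4$, there is a metric graph on which every run of the greedy algorithm, from every starting node, has ratio $4-o(1)$ as $m\to\infty$.*

**Proof** Take $m$ copies of $H_m$, with $a=1-1/(m+2)$ as before. For $x,y$ in different copies put $d(x,y)=w(x)+w(y)$, where $w$ is 3 on the copies of $s$ and 2 elsewhere. This is a metric, since every other node of $H_m$ is at distance between 1 and 2 from $s$.

Call the $m-1$ copies not containing the starting node *fresh*. The algorithm enters a fresh copy at $s$, its furthest node from outside. From then on the other copies are too far away to affect the order within this copy, so its star is chosen before its hidden nodes. An unfinished fresh star has a node at distance at least 1 from the chosen set, while the hidden nodes of a finished one are within $a<1$. Hence all fresh stars are finished before any fresh hidden node is chosen. Exactly $K$ nodes are not fresh hidden nodes, so the output $P$ contains all fresh stars.

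Within each fresh copy, $P$ is connected by edges of weight at most 1. At most $4m$ further edges, of weight at most 6, connect these copies and the chosen nodes of the starting copy. So $mst(P)\le K+24m=m^2+28m$.

As $m^2\le K\le2m^2$, there is a set $Q$ of $K$ hidden nodes meeting all $m^2$ pairs. It has $mst(Q)\ge4a(m^2-1)$. □

## 3 Euclidean case

Let $V$ be a set of $n$ distinct points in the plane, with Euclidean distances. We count arithmetic, square roots and rounding as unit-cost operations.

Let $\sigma\le2$ be a constant such that
$$mst(X)\le\sigma\,l(T)\quad\text{for every straight-line tree $T$ in the plane whose nodes include $X$.}\tag{1}$$
Chung and Graham [2] proved that every such tree has length at least $0.824\,mst(X)$, so we may take $\sigma=1.214$.

**Theorem 3.1** *For every fixed $\epsilon>0$, the MST-remote K-set problem in the plane has a polynomial time algorithm with ratio $1+\sigma+\epsilon$. In particular, ratio 2.215 is attainable for all $K$.*

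The greedy set will pay for connecting distant parts of the optimal set. A second set, found cell by cell in a grid, will pay for the local connections.

**Proof** Fix an integer $h\ge28/\epsilon$. If $K<h^2$, try all K-sets. Otherwise compute the greedy set $P$, and scale the plane so that its radius is $r=1$. Then $mst(P)\ge K-1\ge K/2$.

*Grids.* For $i=0,\dots,h-1$, let $\Gamma_i$ be the union of the lines $x\equiv4i$ and $y\equiv4i\pmod{4h}$. It divides the plane into half-open square *cells* of side $4h$. Regard $\Gamma_i$ as one extra node, whose edge to a point $v$ has weight $d(v,\Gamma_i)\le2h$. Let $g_i(X)$ be the weight of a minimum spanning tree on $X$ and this node. Then
$$g_i(X)\le mst(X)+2h,\qquad g_i(X)=\sum_{\text{cells }C}g_i(X\cap C).\tag{2}$$
To see the equality, root the tree at $\Gamma_i$. If a point and its parent lie in different cells, the segment between them meets the grid, so the point can be attached to $\Gamma_i$ at no greater cost. Conversely, trees for the separate cells can be glued at $\Gamma_i$.

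*Algorithm.* For each $i$, each cell $C$ meeting $V$, and each $j=0,\dots,|V\cap C|$, select a $j$-element set $Y_{C,j}\subseteq V\cap C$. If $j\le h^6$, select one maximizing $g_i$ by exhaustive search. Otherwise select any one.

Next find sizes $j_C$ with sum $K$ that maximize $\sum_C g_i(Y_{C,j_C})$. This takes polynomial time by dynamic programming: process the cells in turn, keeping the best value for each total size. Let $X_i=\bigcup_C Y_{C,j_C}$. Output whichever of $P,X_0,\dots,X_{h-1}$ has the largest $mst$.

*The arbitrary selections lose little.* Suppose a set $Y$ lies in one cell and $|Y|>h^6$. Cut the cell into $h^4$ squares of side $4/h$, and hence of diameter less than $6/h$. In each occupied square, join one point of $Y$ to $\Gamma_i$ and the others to that point. This shows that $g_i(Y)\le2h^5+6|Y|/h\le8|Y|/h$.

Let $Q$ be an optimal K-set. The sizes $j_C=|Q\cap C|$ were available to the algorithm, so by (2),
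$$g_i(Q)\le g_i(X_i)+8K/h\le mst(X_i)+2h+8K/h.\tag{3}$$

*Connecting $Q$.* Each point is at distance less than 2 from at most two of the $h$ grids, one for each coordinate. We can therefore fix $i$ so that at most $2K/h$ points of $Q$ are this close to $\Gamma_i$.

Delete $\Gamma_i$ from the tree defining $g_i(Q)$. This leaves a forest $F$, and the set $R$ of former neighbors of $\Gamma_i$ has one point in each component. By the choice of $i$,
$$l(F)+2|R|\le g_i(Q)+4K/h.$$
Every point of $R$ is within 1 of $P$, so (1) gives
$$mst(R)\le\sigma\bigl(mst(P)+|R|\bigr)\le\sigma\,mst(P)+2|R|.$$
Combining these two inequalities with (3), and using $h^2\le K\le2\,mst(P)$, we obtain
$$
\begin{aligned}
mst(Q)\le l(F)+mst(R)&\le\sigma\,mst(P)+mst(X_i)+2h+12K/h\\
&\le(\sigma+28/h)\,mst(P)+mst(X_i).
\end{aligned}
$$
This is at most $1+\sigma+\epsilon$ times the value of the output. □

Even $\sigma=1.25$ would recover the ratio 2.2517 of [6]. If one uses the value $\sigma=2/\sqrt3$ from the preprints [1, 12], the same proof gives 2.155.

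## 4 Concluding remarks

For $K\ge4$, the worst ratio of the greedy algorithm for the MST-remote problem, over all metric graphs and starting nodes, lies between $4-8/K$ and $4-2/K$. Our examples concern this algorithm only. They do not settle the conjecture of [6] that 4 is the best ratio attainable in polynomial time.

The planar algorithm takes $n^{O(1/\epsilon^6)}$ time, so its merit lies in the short analysis and the ratio. It would be interesting to reach the same ratio with a practical algorithm.
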